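# Approximation from Noisy Data by Total Variation: The Error for Each Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational models for noise removal are usually analyzed in the worst case over a class of functions. This paper determines the error of the isotropic total variation model for each individual image. The data are samples on a periodic planar grid of mesh $h$ with Gaussian noise of variance $\sigma^2$, and the model is applied to a band-limited approximant of the data. Let $\delta=\sigma h$, let $\lambda$ be the regularization parameter, and let $u_0$ be the solution for noise-free data. Suppose that $\lambda$ exceeds $\delta$ by a logarithmic factor and that $u_0$ is not constant. Then, up to logarithmic factors, the mean squared error is at most the squared bias of $u_0$ plus $\delta^{4/3}\lambda^{-1/3}|u_0|_{TV}$. If the image also changes little between neighboring pixels in comparison with the noise, the same expression is a lower bound, again up to logarithmic factors. Nothing is assumed about the shape of edges or level sets. For bounded images, the upper bound is extended, with a discretization term, to the isotropic Haar framelet model.

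**Key words.** total variation, wavelet frame, noisy data, oracle inequality, lower bound

**AMS subject classifications.** 42C40, 62G08, 65D10, 94A08

## 1. Introduction.

Images are recorded as noisy samples. They are commonly restored by models that fit the data and penalize the total variation [18] or the $\ell_1$-norm of wavelet frame coefficients [1]. A user of such a model has one image in hand, and wants to know the error for that image and how it depends on the regularization parameter.

Let $\Omega=\mathbb R^2/\mathbb Z^2$ and $h=2^{-n}\le 1/4$. We observe
$$\boldsymbol y[k]=(\mathcal S_nf)[k]+\boldsymbol\epsilon[k],\qquad (\mathcal S_nf)[k]=h^{-2}\langle f,\phi(\cdot/h-k)\rangle,\qquad k\in(\mathbb Z/2^n\mathbb Z)^2 .$$
Here $\phi$ is bounded and compactly supported with integral one, and the $\boldsymbol\epsilon[k]$ are independent $N(0,\sigma^2)$ variables.

Dong, Shen and Yang [10] bound the error of the wavelet frame model by three terms: the error of the approximation scheme, the bias of the model, and the noise level. Their last term is a multiple of $\sigma$ for every grid and every parameter, so they filter the data to a coarser grid to obtain convergence. This leaves two questions.

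1. How much noise actually remains in the solution?
2. Which properties of the given image determine the error?

We answer both for the first order isotropic model in the plane, under the conditions stated below.

### 1.1. Approximation by the total variation model.

Fix a real even function $\varphi$ whose Fourier transform is smooth, is supported in $(-\frac12,\frac12)^2$, and equals $1$ at the origin. Put $\mathcal A_n\boldsymbol y=\sum_{k\in\mathbb Z^2}\boldsymbol y[k]\varphi(\cdot/h-k)$ and
$$\mathcal D_\lambda Y=\arg\min_v\ \tfrac12\|v-Y\|^2+\lambda|v|_{TV},\qquad |v|_{TV}=\int_\Omega|Dv| ,$$
where $\|\cdot\|$ is the norm of $L_2(\Omega)$. The approximant is $f_n^*=\mathcal D_\lambda\mathcal A_n\boldsymbol y$. We write
$$F=\mathcal A_n\mathcal S_nf,\qquad u_0=\mathcal D_\lambda F,\qquad \delta=\sigma h,\qquad t=\delta^{4/3}\lambda^{-1/3},\qquad L=\log\frac{\lambda}{\delta h}.$$
The error $F-f$ of the approximation scheme involves neither the noise nor the model, so the quantity to be understood is $\mathbb E\|f_n^*-F\|^2$.

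Suppose that $\lambda\ge CL^6\delta$ and that $u_0$ is not constant. We prove that
$$cL^{-24}\big(\|u_0-F\|^2+t\,|u_0|_{TV}\big)\ \le\ \mathbb E\|f_n^*-F\|^2\ \le\ 2\|u_0-F\|^2+CL^4\,t\,|u_0|_{TV}. \tag{1.1}$$
The upper bound needs nothing more (Theorem 2.6). The lower bound (Theorem 3.3) also needs the resolution condition
$$h^2\|\nabla F\|_\infty\le cL^{-9}t. \tag{1.2}$$
The constants do not depend on $f$.

Thus the error is determined by two numbers computed from the noise-free solution. The noise term depends on the image only through the total variation of $u_0$, whether that variation comes from edges, corners, shading or texture.

For $\lambda\le1$, condition (1.2) holds for every Lipschitz function when $\sigma$ is fixed and $h$ is small. It holds for every bounded function when $\delta$ is small and $h$ is a power of $\delta$ with exponent at least $3/2$, which is the white noise limit. In these regimes (1.1) converts the decay of the noise-free bias into the exact exponent of the best attainable error (Corollary 3.4).

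Most statistical results on planar total variation concern the anisotropic grid penalty. The rate $\delta|f|_{TV}$, up to logarithms, was obtained by Hütter and Rigollet [12] and is optimal in the worst case [19]. A constrained estimator in white noise is analyzed in [6]. Faster rates are known for images that are constant on axis-parallel rectangles [4, 15], and further bounds for the grid penalty are given in [22]. For the isotropic model, [3] studies the stability of level lines under perturbations that are small in $L_2$, which white noise is not. The error of a general convex model can be expressed through the expected supremum of a Gaussian process [20], but that supremum remains to be evaluated. We know of no earlier explicit two-sided estimate for arbitrary planar images.

The exponent $4/3$ has a simple origin. Bending a level line through an angle $\theta$ over a length $\ell$ costs $\lambda\theta^2\ell$ and gains about $\delta\sqrt\theta\,\ell$ from the noise. The two balance at
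$$\theta_0=(\delta/\lambda)^{2/3},\qquad t=\lambda\theta_0^2=\delta\theta_0^{1/2}.$$
This balance, and the decomposition of a curve into triangles, come from work on grid matching [14] and on the random field Ising model [8, 16]. Our difficulty is that the level lines of an arbitrary image may be bent at all scales.

For the upper bound we show that the bias pays for every bend exceeding $\theta_0$. We measure flatness in the spirit of Jones [13], count tubes in the spirit of Córdoba [5], and approximate by polygons as with wedgelets [11]. For the lower bound we deform the solution and the noise together, in two opposite directions, so that first order costs cancel. This device is adapted from the study of minimal surfaces in a random environment [7].

### 1.2. Approximation by the wavelet frame model.

The total variation model is a continuum limit of wavelet frame models [1]. Let $\mathcal W_i$, $i\ne0$, be the three high pass channels of the undecimated Haar framelet transform, built from the filters $[1,\pm1]/2$. Grouping the channels isotropically in the model of [10] gives
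$$\boldsymbol y^*=\arg\min_{\boldsymbol u}\ \frac{h^2}2\|\boldsymbol u-\boldsymbol y\|_{\ell_2}^2+\lambda\mathcal J(\boldsymbol u),\qquad \mathcal J(\boldsymbol u)=2h\sum_k\Big(\sum_{i\ne0}|\mathcal W_i\boldsymbol u[k]|^2\Big)^{1/2}. \tag{1.3}$$
For bounded $f$, Theorem 2.7 gives an upper bound of the form (1.1) for this model, with an additional discretization term and with no filtering of the data. We prove no lower bound for (1.3).

### 1.3. Organization of the paper.

Section 2 studies the level curves of functions with a small Bregman distance and derives the upper bounds. Section 3 proves the lower bound and the resulting rates.

## 2. Upper Bounds on Uniform Grids.

### 2.1. Notation and preliminaries.

Constants $C,c>0$ depend only on $\varphi$ and $\phi$, unless a subscript says otherwise. We always assume $\lambda\ge\delta$, so that $L>1$.

We use the following standard facts (see [2]). There is a constant $C_S$ with $\|v-\int v\|\le C_S|v|_{TV}$. The closed convex set
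$$\mathcal K=\{p\in L_2(\Omega):\langle p,v\rangle\le|v|_{TV}\text{ for all }v\in BV\}$$
consists of the square integrable functions $p=-\operatorname{div}z$ with $|z|\le1$. For $p\in\mathcal K$ put
$$D_p(v)=|v|_{TV}-\langle p,v\rangle\ge0 .$$
Then $u=\mathcal D_\lambda Y$ if and only if $p=(Y-u)/\lambda$ belongs to $\mathcal K$ and $D_p(u)=0$. Consequently
$$\mathcal D_\lambda Y\text{ not constant}\ \Longrightarrow\ \|Y-\mathcal D_\lambda Y\|\ge\lambda/C_S\ \text{ and }\ \|Y-\textstyle\int Y\|>\lambda/C_S. \tag{2.1}$$
Both $\mathcal D_\lambda$ and $\mathrm{Id}-\mathcal D_\lambda$ are nonexpansive in $L_2$. The map $\mathcal D_\lambda$ is also nonexpansive in $L_\infty$ and commutes with translations, so it maps Lipschitz functions to Lipschitz functions.

Let $K$ be convolution with $h^{-2}\varphi(\cdot/h)$. It is self-adjoint and has rank at most $h^{-2}$. Comparing Fourier coefficients shows that $\mathcal A_n\boldsymbol\epsilon$ has the law of $\delta K\xi$, where $\xi$ is white noise on $\Omega$. We therefore write $\mathcal A_n\boldsymbol y=F+\delta K\xi$.

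Let $v$ and $z$ be smooth, with $|z|\le1$ and $p=-\operatorname{div}z$, and lift them to $\mathbb R^2$. Write $a^\perp=(a_2,-a_1)$. A *level arc* is a piece of a level curve of $v$ at a regular value, with unit tangent $\tau=(\nabla v)^\perp/|\nabla v|$. It may run around a closed curve more than once. The *defect* of an oriented path $\Gamma$ of length $|\Gamma|$ is
$$D(\Gamma)=|\Gamma|-\int_\Gamma z^\perp\cdot dx\ge0 .$$
By the coarea formula, $D_p(v)=\int D(\{v=s\})\,ds$.

For a level arc $I$ from $a$ to $b$, define $\alpha(I)\in[0,1]$ by $\alpha(I)^2=1-|b-a|/|I|$. Take the first coordinate axis along the chord, so that $\int_I(1-\tau_1)=\alpha(I)^2|I|$. It follows that $\int_I|\tau_2|\le\sqrt2\,\alpha(I)|I|$, and that the total backward motion of the first coordinate is at most $\alpha(I)^2|I|$. The arc lies in the ellipse with foci $a,b$ and major axis $|I|$, hence within distance $\alpha(I)|I|$ of its chord.

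The winding number $g$ of a closed path at a point is bounded by the number of crossings with the vertical line through that point. It is also bounded by the number of crossings with the horizontal line. Multiplying the two bounds and integrating shows that $\|g\|_{L_2}$ is at most the length of the path. For the winding number $g_I$ of $I$ closed by its chord, the same argument gives, for every interval $Z$,
$$\int g_I^2\le C\alpha(I)|I|^2,\qquad \int_{\{x_1\in Z\}}g_I^2\le C\alpha(I)|I|\big(|Z|+\alpha(I)^2|I|\big). \tag{2.2}$$
Green's formula and $|z|\le1$ give
$$\alpha(I)^2|I|\le D(I)+\Big|\int g_I\,p\Big|. \tag{2.3}$$

### 2.2. Error analysis.

#### 2.2.1. Approximation error analysis.

Throughout this subsection $v,z,p$ are smooth and $\theta\in[\theta_0,1/2]$. In particular, $\log(1/\theta)\le L$.

**Lemma 2.1.** *Let two level arcs lie in the $b$-neighborhoods of their chords. Suppose that a point $x$ lies in both neighborhoods, at distance at least $d$ from the four endpoints. Then the angle between the lines of the chords is at most $Cb/d$.*

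*Proof.* Suppose that the sine of the angle exceeds $10b/d$. The strips of half-width $b$ around the two lines meet in a parallelogram, which contains $x$ and has diameter less than $d/2$. The endpoints of each arc lie on opposite sides of the other strip. So the arcs cross the parallelogram between different pairs of opposite sides, and they meet.

From the meeting point, follow the common level curve until an endpoint of one arc is reached. That endpoint lies on both arcs, hence in the parallelogram. This contradicts its distance from $x$. ∎

Call a level arc $I$ *bent* if $|I|\le1/8$, $\alpha(I)>\theta$ and $D(I)\le\frac12\alpha(I)^2|I|$. Its *type* is the pair of dyadic numbers $(\ell,\alpha)$ with $\ell/2<|I|\le\ell$ and $\alpha/2<\alpha(I)\le\alpha$. The next lemma counts the bent arcs of all level curves at once.

**Lemma 2.2.** *For each type $(\ell,\alpha)$ there are at most $CL^2\alpha^{-3}\|p\|^2$ rectangles in $\Omega$, of size $C\ell\times C\alpha\ell$, such that every bent arc of this type is contained in one of them.*

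*Proof.* Let $\mathcal N_I$ be the closed $\alpha\ell$-neighborhood of the chord of $I$. It contains the support of $g_I$. Let $d_I(x)$ be the maximum of $\alpha\ell$ and the distance from $x$ to the nearer endpoint of $I$.

On $\mathcal N_I$ the function $d_I$ ranges over at most $CL$ dyadic intervals $[d,2d)$, where $d=2^j\alpha\ell$. By (2.2), each contributes at most $C\alpha\ell$ to $\int g_I^2/d_I$. Hence (2.3) and the Cauchy–Schwarz inequality give
$$c\,\alpha^4\ell^2\le\Big(\int g_Ip\Big)^2\le CL\alpha\ell\int_{\mathcal N_I}d_I\,p^2 .$$

Call a family of bent arcs of this type separated if any two members whose neighborhoods meet have chords at an angle greater than $\alpha$. A degenerate chord is given any direction. In a separated family, at most $C\ell/d$ members satisfy $x\in\mathcal N_I$ and $d_I(x)\in[d,2d)$. For $d=\alpha\ell$ this follows from separation alone, and for larger $d$ from separation and Lemma 2.1. Thus $\sum_I(d_I/\ell)1_{\mathcal N_I}\le CL$.

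Summing the displayed inequality bounds the size of the family by $CL^2\alpha^{-3}\|p\|^2$. Take a maximal separated family. Every bent arc of this type then lies in a $C\ell\times C\alpha\ell$ rectangle around some member. ∎

**Lemma 2.3.** *Let $Q$ be a rectangle and $q\ge1$ an integer. There are at most $Cq^3$ triangles in $Q$ with the following property. The indicator of any triangle in $Q$ is almost everywhere a signed sum of indicators of at most six of them and of at most $C$ triangles in $Q$ of area at most $C|Q|/q$.*

*Proof.* By an affine change of variables, let $Q$ be the unit square, with center $o$. Let $[a,b,c]$ denote the winding number of the oriented triangle. Then
$$[a,b,c]=[o,a,b]+[o,b,c]+[o,c,a].$$
If $e$ is a point where the line through $a$ and $b$ meets $\partial Q$, then $[o,a,b]=[o,e,b]-[o,e,a]$. So it suffices to treat triangles $[o,e,a]$ with $e\in\partial Q$.

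Round $e$ to one of $4q$ equally spaced boundary points, and round $a$ to the grid of mesh $1/q$. By the displayed identity, each rounding adds two triangles with a side of length at most $C/q$. There are at most $Cq^3$ rounded triangles. ∎

The *atoms* are the constant function and the periodized indicators of triangles with vertices in $h^2\theta^2\mathbb Z^2\cap[-C,C]^2$. The logarithm of their number is at most $CL$.

**Proposition 2.4.** *We have $v=v_1+v_2+v_3$, where*

(i) *$v_1$ is a linear combination of at most $CL^4\theta^{-3}(1+\|p\|^2)$ atoms;*

(ii) *$v_2=\sum_jc_ja_j$ for atoms $a_j$, with $\sum_j|c_j|\|a_j\|\le CL\big(\theta^{1/2}|v|_{TV}+\theta^{-3/2}D_p(v)\big)$;*

(iii) *$\|v_3\|_{L_1}\le CLh^2\theta\,|v|_{TV}$.*

*Proof.* We may assume that $v$ is not constant. By Fubini's theorem there is a translate $S$ of the unit square such that the variation of $v$ along $\partial S$ is at most $4|v|_{TV}$. Let $n_s$ be the number of points of $\{v=s\}$ on $\partial S$.

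Put $\Delta=h^2\theta|v|_{TV}$ and consider the levels $s_j=s_0+j\Delta$. Averaging over $s_0$, we can choose it so that these levels are regular, cross $\partial S$ transversally away from the corners, and satisfy
$$\Delta\sum_j\big(n_{s_j}+|\{v=s_j\}|\big)\le C|v|_{TV},\qquad \Delta\sum_jD(\{v=s_j\})\le CD_p(v). \tag{2.4}$$
Up to a constant function and an error at most $\Delta$, the function $v$ is the finite sum $\Delta\sum_j1_{\{v>s_j\}}$. We decompose each indicator on $S$.

Cut the curves of level $s$ in $S$ into arcs of length at most $1/8$, called roots. A closed curve of length at most $1/8$ is a single root, with a degenerate chord. The number of other roots can be kept below $C(n_s+|\{v=s\}|)$. Replacing each root by its chord turns the boundary of $\{v>s\}\cap S$ into a polygonal cycle. Hence $1_{\{v>s\}}$ is the sum of a constant, of at most $C(n_s+|\{v=s\}|)$ oriented triangles in $S$, and of the functions $g_I$ of the roots.

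Apply Lemma 2.3 to these triangles, with $Q=S$ and $q=\lceil1/\theta\rceil$. This uses $C\theta^{-3}$ fixed triangles, which go into $v_1$. The remaining triangles have $L_2$-norm at most $C\theta^{1/2}$ and go into $v_2$.

Next bisect each root repeatedly, stopping when the length is at most $h^2\theta$. If $I$ has halves $I'$ and $I''$, then $g_I-g_{I'}-g_{I''}$ is an oriented triangle $T_I$ of area at most $\alpha(I)|I|^2$. The terminal arcs satisfy $\|g_I\|_{L_1}\le\int g_I^2\le Ch^2\theta|I|$ and go into $v_3$. There are two cases for $T_I$.

- If $I$ is not bent, then $|T_I|^{1/2}\le\theta^{1/2}|I|+2\theta^{-3/2}D(I)$, and $T_I$ goes into $v_2$.
- If $I$ is bent of type $(\ell,\alpha)$, then $T_I$ lies in a rectangle from Lemma 2.2. Apply Lemma 2.3 there with $q=\lceil\alpha/\theta\rceil$. The fixed triangles go into $v_1$. The others have norm at most $C\theta^{1/2}|I|$ and go into $v_2$.

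At most $CL^2$ types occur, and each uses at most $CL^2\alpha^{-3}\|p\|^2(\alpha/\theta)^3$ fixed triangles. This gives (i). Each point of a level curve lies in at most $CL$ bisected arcs, so (2.4) gives (ii).

Finally, round all vertices to $h^2\theta^2\mathbb Z^2$. A triangle arising from $I$ has diameter at most $C|I|$. Its indicator therefore changes in $L_1$ by at most $Ch^2\theta^2|I|\le C\theta|I|^2$. Each triangle of the first step changes by at most $Ch^2\theta^2$. Thus (ii) is preserved, and the changes can be put into $v_3$. ∎

#### 2.2.2. Statistical error analysis.

Call a linear map $M$ from $L_2(\Omega)$ to a Hilbert space *admissible* if it has rank at most $3h^{-2}$ and
$$\|Mg\|\le C_0\min\{\|g\|,\ h^{-1}\|g\|_{L_1}\}.$$
The constant $C_0$ is fixed, and large enough for the operators used below. In particular, $K$ is admissible. For a random function $u$ write $\bar u=\mathbb Eu$ and $\operatorname{sd}(u)^2=\mathbb E\|u-\bar u\|^2$.

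**Proposition 2.5.** *For each $\eta\in(0,1)$ there is $C_\eta$ such that the following holds when $\lambda\ge C_\eta L^3\delta$. Let $M$ be admissible, let $\xi$ be white noise on its target space, and let $p\in\mathcal K$ be deterministic. Then every random function $u$ with $\mathbb E\|u\|^2+\mathbb E|u|_{TV}<\infty$ satisfies*
$$\delta\,\big|\mathbb E\langle\xi,Mu\rangle\big|\le\eta\lambda\big((1+\|p\|)\operatorname{sd}(u)+\mathbb ED_p(u)\big)+C_\eta L^4t\,\mathbb E|u|_{TV}. \tag{2.22}$$

*Proof.* Fix $\theta\in[\theta_0,1/2]$, and let $P$ project onto the range of $M$. By Gaussian concentration and a union bound, the following event has probability at least $1-h^4$: we have $\|P\xi\|\le C\sqrt L/h$, and for every $j$ and every combination $g$ of $j$ atoms,
$$|\langle\xi,Mg\rangle|\le C\sqrt{jL}\,\|Mg\| .$$

Work on this event. Let $v,v'$ and $z$ be smooth, and put $g=v-v'$, $T=|v|_{TV}+|v'|_{TV}$ and $E=D_p(v)+D_p(v')$. Proposition 2.4 gives $g=g_1+g_2+g_3$. Here $g_1$ uses at most $N=\lceil CL^4\theta^{-3}(1+\|p\|^2)\rceil$ atoms, and $g_2$ has weighted coefficient sum at most $A=CL(\theta^{1/2}T+\theta^{-3/2}E)$.

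By Maurey's sampling argument [17], $g_2$ is within $A/\sqrt N$ in $L_2$ of a combination of $N$ atoms with weighted coefficient sum at most $A$. Move this combination into $g_1$. After doubling $N$ and $A$, we may assume $\|g_2\|\le A/\sqrt N$. Then
$$\|Mg_1\|\le C\big(\|g\|+A/\sqrt N+h^{-1}\|g_3\|_{L_1}\big).$$
If $N\le h^{-2}$, estimating the three parts separately gives
$$|\langle\xi,Mg\rangle|\le C\sqrt L\big(\sqrt N\|g\|+A+h^{-2}\|g_3\|_{L_1}\big).$$
If $N>h^{-2}$, the same inequality follows from the bound on $\|P\xi\|$. Therefore
$$|\langle\xi,Mg\rangle|\le CL^3\Big(\theta^{-3/2}\big((1+\|p\|)\|g\|+E\big)+\theta^{1/2}T\Big).$$
By mollification, this holds for all $v,v'\in BV$ and $p\in\mathcal K$.

Take $v=u$ and $v'=\bar u$. We have $\mathbb E\langle\xi,M\bar u\rangle=0$, and by convexity $|\bar u|_{TV}\le\mathbb E|u|_{TV}$ and $D_p(\bar u)\le\mathbb ED_p(u)$. Since $\mathbb E\|P\xi\|^4\le Ch^{-4}$, the exceptional event contributes at most $C\operatorname{sd}(u)$. Now choose $\theta^{3/2}=C'L^3\delta/(\eta\lambda)$ with $C'$ large. This value lies in $[\theta_0,1/2]$ when $\lambda\ge C_\eta L^3\delta$, and it gives the stated inequality. ∎

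### 2.3. Approximation by the total variation model.

**Theorem 2.6.** *Suppose that $\lambda\ge CL^3\delta$ and that $u_0$ is not constant. Then*
$$\mathbb E\|f_n^*-F\|^2\le2\|u_0-F\|^2+CL^4\,t\,|u_0|_{TV}.$$

*Proof.* Write $u=f_n^*$, $B=\|u_0-F\|^2$, $e^2=\mathbb E\|u-u_0\|^2$, and
$$p_0=(F-u_0)/\lambda,\qquad p_u=(F+\delta K\xi-u)/\lambda .$$
The optimality conditions give $\langle p_u-p_0,u-u_0\rangle\ge D_{p_0}(u)$. Hence
$$e^2+\lambda\,\mathbb ED_{p_0}(u)\le\delta\,\mathbb E\langle\xi,Ku\rangle .$$
Moreover,
$$|u|_{TV}=|u_0|_{TV}+D_{p_0}(u)+\langle p_0,u-u_0\rangle . \tag{2.5}$$

Apply Proposition 2.5 with $p=p_0$. We have $\operatorname{sd}(u)\le e$, and $\lambda(1+\|p_0\|)\le C\sqrt B$ by (2.1). The hypothesis on $\lambda$ ensures $C_\eta L^4t\le\eta\lambda$. For $\eta\le1/2$ the terms containing $D_{p_0}(u)$ are absorbed, and
$$e^2\le C\eta\sqrt B\,e+C_\eta L^4t\,|u_0|_{TV}.$$
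Choose $\eta$ small and use $(\mathbb E\|u-F\|^2)^{1/2}\le\sqrt B+e$. ∎

### 2.4. Approximation by the wavelet frame model.

Let $\mathcal I_n$ denote piecewise bilinear interpolation on the grid.

**Theorem 2.7.** *Let $f$ be bounded. Suppose that $\lambda\ge CL^3\delta$ and that $f_\lambda=\mathcal D_\lambda f$ is not constant. Put $b=h\|f\|_\infty$. Then the solution of (1.3) satisfies*
$$\mathbb E\|\mathcal I_n\boldsymbol y^*-f\|^2\le C\|f_\lambda-f\|^2+C\big(L^4t+\lambda^{1/3}b^{2/3}+b\big)|f_\lambda|_{TV}.$$

*Proof.* On a cell rescaled to $[-\frac12,\frac12]^2$, write $\mathcal I_n\boldsymbol u=a_0+a_1x_1+a_2x_2+a_3x_1x_2$. The cell contributes $h(a_1^2+a_2^2+a_3^2/4)^{1/2}$ to $\mathcal J$. By Jensen's inequality it contributes at most $h(a_1^2+a_2^2+a_3^2/6)^{1/2}$ to the total variation. Hence $|\mathcal I_n\boldsymbol u|_{TV}\le\mathcal J(\boldsymbol u)$.

We compare with a mollified solution, as in the analysis of finite difference schemes [21]. Let $\rho$ be the probability density proportional to $e^{-\sqrt{1+|x|^2}}$. Its first and second derivatives are bounded by $C\rho$. For $w\ge h$, put $\rho_w=w^{-2}\rho(\cdot/w)$, and let $\boldsymbol v$ be the grid values of $\rho_w*f_\lambda$.

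At the center of a cell, the coefficients of $\mathcal I_n\boldsymbol v$ are
$$(a_1,a_2,a_3)=h\,(k_1*\partial_1f_\lambda,\ k_2*\partial_2f_\lambda,\ k_3*\partial_1f_\lambda).$$
The kernels $k_1$ and $k_2$ are symmetric averages of translates of $\rho_w$, so they equal $\rho_w(1+O(h^2/w^2))$. Also $|k_3|\le C(h/w)\rho_w$. The midpoint rule integrates $\rho_w$ with error $O(h^2/w^2)$. Therefore
$$\mathcal J(\boldsymbol v)\le(1+Ch^2/w^2)|f_\lambda|_{TV}.$$

Put $B=\|f_\lambda-f\|^2$ and $\Lambda=B+w\|f\|_\infty|f_\lambda|_{TV}$. The operator $\mathcal I_n\mathcal S_n$ is bounded in $L_2$ and $L_\infty$. The functions $\mathcal I_n\boldsymbol v$ and $\mathcal I_n\mathcal S_nf_\lambda$ are within $Cw|f_\lambda|_{TV}$ of $f_\lambda$ in $L_1$, and $\|f_\lambda\|_\infty\le\|f\|_\infty$. Thus
$$\|\mathcal I_n\boldsymbol v-f_\lambda\|^2+\|\mathcal I_n\mathcal S_nf-f_\lambda\|^2\le C\Lambda .$$

Let $u=\mathcal I_n\boldsymbol y^*$, $e^2=\mathbb E\|u-f_\lambda\|^2$ and $p_0=(f-f_\lambda)/\lambda$. Compare the energies of $\boldsymbol y^*$ and $\boldsymbol v$ in (1.3). Using the equivalence of $h\|\boldsymbol u\|_{\ell_2}$ and $\|\mathcal I_n\boldsymbol u\|$, and (2.5) with $f_\lambda$ in place of $u_0$, we obtain
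$$ce^2+\lambda\,\mathbb ED_{p_0}(u)\le C\Lambda+C\lambda h^2w^{-2}|f_\lambda|_{TV}+\sqrt B\,e+h^2\,\mathbb E\langle\boldsymbol\epsilon,\boldsymbol y^*\rangle .$$

Define $(Mg)[k]$ as $h$ times the value at $hk$ of the $L_2$ projection of $g$ onto bilinear polynomials on the cell $hk+[0,h]^2$. Then $M$ is admissible, and the last term equals $\delta\,\mathbb E\langle\boldsymbol\epsilon/\sigma,Mu\rangle$. Bound it by Proposition 2.5, as in Theorem 2.6. Finally take $w=\max\{h,(\lambda h^2/\|f\|_\infty)^{1/3}\}$. ∎

When $h\|f\|_\infty\le\delta^2/\lambda$, both discretization terms are at most $t$. The bound then has the same form as in Theorem 2.6.

## 3. Lower Bounds on Uniform Grids.

We first show that a function with small defect contains many thin rectangles in which its level curves are nearly parallel. We then show that the solution must respond to the noise in these rectangles.

### 3.1. Analysis of the level curves.

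Let $v,z,p$ be smooth as in section 2.1, and let $\theta\in[\theta_0,c]$ with $c$ small. Define the measures
$$d\mu=|\nabla v|\,dx,\qquad d\nu=(|\nabla v|-z\cdot\nabla v)\,dx .$$
For $x$ on a regular level curve and $\ell\le1/8$, let $I(x,\ell)$ be the level arc of length $\ell$ centered at $x$. Call $(x,\ell)$ *flat* if $\alpha(I(x,\ell))\le\theta$. In that case take positively oriented coordinates $(y_1,y_2)$ with origin $x$ and first axis in the direction of the chord. Put $w=\theta\ell$ and
$$Q^j(x,\ell)=\{|y_1|<j\ell/100,\ |y_2|<jw\},\qquad j=1,2,3 .$$
Derivatives inside such a rectangle refer to these coordinates.

**Lemma 3.1.** *Suppose that $(x,\ell)$ is flat, that $D(I(x,\ell))\le\theta^2\ell/2$, and that $\int_{Q^3}p^2\le\theta^3$. Then*
$$\int_{Q^2}(|\nabla v|-\partial_2v)\le C\big(\nu(Q^3)+\theta^2\mu(Q^3)\big).$$

*Proof.* The arc $I(x,\ell)$ stays in $|y_2|\le2w$ and moves backward by at most $\theta^2\ell$. So its component $\Gamma_0$ in $Q^3$ through $x$ runs from the left side to the right side. By Green's formula, the chord $S_0$ of $\Gamma_0$ satisfies
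$$D(S_0)\le D(\Gamma_0)+2\theta^{3/2}\ell\le3w .$$

Let $\Gamma$ be a component in $Q^3$ of a regular level curve, and suppose that it meets $Q^2$. Let it run from $a$ to $b$, with $a=b$ if it is closed. Put $\alpha=\alpha(\Gamma)$ and $E=D(\Gamma)+\theta^2|\Gamma|$. Since $\int_\Gamma(1-\tau_1)=|\Gamma|-(b_1-a_1)$, the coarea formula reduces the lemma to
$$|\Gamma|-(b_1-a_1)\le CE. \tag{3.1}$$

By (2.2) and (2.3), $\alpha^2|\Gamma|\le D(\Gamma)+C\theta^{3/2}\alpha^{1/2}|\Gamma|$. Young's inequality gives $\alpha^2|\Gamma|\le CE$. This proves (3.1) unless $\alpha$ is below a small constant, which we now assume. In particular $\Gamma$ is not closed.

The arc $\Gamma$ cannot join the top and bottom of $Q^3$, since it would then meet $\Gamma_0$ and coincide with it. Two cases remain. If an endpoint is on a short side, then $|\Gamma|\ge\ell/100$. If both endpoints are on the same long side, then $a_2=b_2$, and $w\le\alpha|\Gamma|$ because $\Gamma$ meets $Q^2$. In both cases
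$$|b_2-a_2|\le C\theta|\Gamma|,\qquad w\le C(\alpha+\theta)|\Gamma| .$$
The first inequality and $\alpha^2|\Gamma|\le CE$ give $|\Gamma|-|b_1-a_1|\le CE$. This is (3.1) when $b_1\ge a_1$.

If $b_1<a_1$, close $\Gamma$ by two vertical segments and a piece of $S_0$ traversed from left to right. The integral of $z^\perp$ along that piece is at least $-3w$. Green's formula gives
$$|\Gamma|-D(\Gamma)\le Cw+C\theta^{3/2}|\Gamma|\le|\Gamma|/2 .$$
Thus $|\Gamma|\le2D(\Gamma)$, and (3.1) follows. ∎

**Proposition 3.2.** *Let $v$ be smooth, $W=|v|_{TV}$ and $p\in\mathcal K$. Let $\theta\in[\theta_0,c]$, $m>0$ and $w_0\ge h$. Suppose that, for a sufficiently small constant $c$,*
$$D_p(v)\le c\,\theta^2W/L,\qquad L^3m\,\theta^{-3}(1+\|p\|^2)\le cW,\qquad w_0^2\|\nabla v\|_\infty\le\theta m. \tag{3.2}$$
*Then there are a length $\ell$ with $w=\theta\ell\ge w_0$, and $N$ disjoint rectangles $Q^3_j=Q^3(x_j,\ell)$, such that $c'W/(Lm)\le N\le CW/(Lm)$ and*
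$$\mu(Q^1_j)\ge m,\qquad \mu(Q^2_j)\le CLm,\qquad \int_{Q_j^2}(|\nabla v|-\partial_2v)\le CL\theta^2m. \tag{3.3}$$

*Proof.* After mollifying $z$ and doubling $c$, we may assume that $z$ is smooth. Let $\ell_0$ be the dyadic number in $[w_0/\theta,2w_0/\theta)$. Since $W\le\|\nabla v\|_\infty$, (3.2) gives $\ell_0\le1/8$. We use the at most $CL$ dyadic lengths in $[\ell_0,1/8]$.

By the coarea formula, $\int D(I(x,\ell))\,d\mu(x)=\ell D_p(v)$. So the set $G$ of points with $D(I(x,\ell))\le\theta^2\ell/2$ at all these lengths has $\mu(G)\ge W/2$.

Call $(x,\ell)$ *light* if it is flat and $\mu(Q^1(x,\ell))<m$. By (3.2), every flat pair with $\ell=\ell_0$ is light. We use the following observation.

(∗) Given a $C\ell\times C\alpha\ell$ rectangle with $\alpha\ge\theta$, the points $x$ for which $(x,\ell)$ is light and $I(x,\ell)$ lies in this rectangle have total $\mu$-measure at most $C(\alpha/\theta)^2m$.

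Indeed, their chords have directions within $C\alpha$ of the long axis. Divide these directions into $C\alpha/\theta$ intervals of length $\theta$. For each interval, cover the rectangle by $C\alpha/\theta$ boxes of size $c\ell\times c\theta\ell$ with a direction from that interval. The points belonging to one interval and one box all lie in $Q^1(x,\ell)$ for any one of them, so they have measure less than $m$.

Now classify $x\in G$ by the smallest $\ell$ for which $(x,\ell)$ is not light.

*There is no such $\ell$.* By (∗) with $\ell=1/8$ and $\alpha=1$, these points have measure at most $C\theta^{-2}m$.

*The pair is not flat.* Then $I(x,\ell)$ is bent, of some type $(\ell,\alpha)$, and lies in a rectangle from Lemma 2.2. Each such rectangle accounts for measure at most $C(\alpha/\theta)^2m$. For $\ell>\ell_0$ this is (∗) at length $\ell/2$. For $\ell=\ell_0$ it follows from the area of the rectangle and the bound on $\|\nabla v\|_\infty$. Summing over types gives at most $CL^3\theta^{-3}\|p\|^2m$.

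*The pair is flat and $\mu(Q^1(x,\ell))\ge m$.* By (3.2), these points have measure at least $W/4$. So one length $\ell>\ell_0$ accounts for at least $W/(CL)$.

Among the points of the last kind with this $\ell$, choose a maximal family whose rectangles $Q^3(x_j,\ell)$ are disjoint. For any other such point $x$, the rectangle $Q^3(x,\ell)$ meets some $Q^3(x_j,\ell)$. Lemma 2.1, with $b=4\theta\ell$ and $d=\ell/4$, shows that the two chords make an angle at most $C\theta$. Hence $I(x,\ell/2)$ lies in a $C\ell\times C\theta\ell$ rectangle around $x_j$. Since $(x,\ell/2)$ is light, (∗) shows that the family has at least $W/(C_1Lm)$ members, with $C_1$ independent of the small constant in (3.2).

Discard the members for which
$$\int_{Q^3}p^2>\theta^3,\qquad\text{or}\qquad \nu(Q^3)>\theta^2m,\qquad\text{or}\qquad\mu(Q^3)>4C_1Lm .$$
By disjointness and (3.2), at most $W/(2C_1Lm)$ are discarded. The others satisfy (3.3) by Lemma 3.1. Keep $\lceil W/(2C_1Lm)\rceil$ of them. ∎

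### 3.2. The error for a given image.

**Theorem 3.3.** *Suppose that $\lambda\ge CL^6\delta$, that $u_0$ is not constant, and that $h^2\|\nabla F\|_\infty\le cL^{-9}t$. Then*
$$\mathbb E\|f_n^*-F\|^2\ge cL^{-24}\big(\|u_0-F\|^2+t\,|u_0|_{TV}\big).$$

*Proof.* Write $u=f_n^*$ and
$$R=\mathbb E\|u-F\|^2,\qquad \bar p=(F-\bar u)/\lambda,\qquad V=\mathbb E|u|_{TV},\qquad \bar D=\mathbb ED_{\bar p}(u).$$
The function $\bar p$ is the mean of $p_u=(F+\delta K\xi-u)/\lambda$, so $\bar p\in\mathcal K$. Also $R=\lambda^2\|\bar p\|^2+\operatorname{sd}(u)^2$.

*Step 1. The mean solution.* The field $K\xi$ is stationary, and it is a nondegenerate Gaussian vector in the range of $K$. That range contains all translates of $F$, and
$$\bar u(x)=\mathbb E\big[\mathcal D_\lambda(F(\cdot+x)+\delta K\xi)(0)\big].$$
Hence $\bar u$ is smooth. Nonexpansiveness in $L_\infty$ gives $\|\nabla\bar u\|_\infty\le\|\nabla F\|_\infty$.

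Since $D_{\bar p}(u)=\langle p_u-\bar p,u\rangle$, we have
$$\operatorname{sd}(u)^2+\lambda\bar D=\delta\,\mathbb E\langle\xi,Ku\rangle .$$
Proposition 2.5 with $\eta\le1/2$ then gives
$$\lambda\bar D\le\eta^2\lambda^2(1+\|\bar p\|)^2+2C_\eta L^4tV .$$

If $\|\bar p\|\le1/(2C_S)$, then $\bar D\ge V/2$, and the last inequality gives $V\le C\eta^2\lambda$. For a small fixed $\eta$ this implies $\|F-\int F\|\le\lambda\|\bar p\|+C_SV\le\lambda/C_S$, contrary to (2.1). So $\|\bar p\|\ge c$. It follows that
$$\lambda^2(1+\|\bar p\|^2)\le CR,\qquad \lambda\bar D+\delta\big|\mathbb E\langle\xi,Mu\rangle\big|\le C(R+L^4tV) \tag{3.4}$$
for every admissible $M$ with values in $L_2(\Omega)$.

The main task is to prove
$$tV\le CL^{20}R. \tag{3.5}$$
For this we may assume $R\le tV$. Then $\bar D\le CL^4\theta_0^2V\le V/2$. The number $W=|\bar u|_{TV}$ satisfies $V-\bar D=\langle\bar p,\bar u\rangle\le W\le V$.

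*Step 2. The rectangles.* Choose, in this order, a large constant $C_2$, small constants $c_2$ and $c_3$, and a large constant $C_3$. Put
$$\theta=C_2L^3\theta_0,\qquad r=c_2L^{-6},\qquad m=c_3L^{-8}\delta\,\theta^{-1/2},\qquad w_0=C_3Lh .$$
The hypothesis on $\lambda$ makes $L\theta^2$ as small as we wish.

We check (3.2) for $v=\bar u$ and $p=\bar p$. The first condition follows from $D_{\bar p}(\bar u)\le\bar D$. For the second, (3.4) and $\delta\theta_0^{-7/2}\lambda^{-2}=1/t$ give
$$L^3m\theta^{-3}(1+\|\bar p\|^2)\le CC_2^{-7/2}R/t\le cW .$$
The third follows from the resolution condition, since $\theta m\ge c_3L^{-7}t$. Let $Q_1^3,\dots,Q_N^3$ be the rectangles given by Proposition 3.2.

*Step 3. A competitor.* Let $0\le\chi_j\le1$ be smooth, equal to $1$ on $Q^1_j$ and supported in $Q_j^2$, with $|\partial_1\chi_j|\le C/\ell$ and $|\partial_2\chi_j|\le C/w$. Let $X_j$ be the vector field $w\chi_je_2$ in the coordinates of that rectangle. The functions $\psi_j=\chi_j/\|\chi_j\|$ are orthonormal.

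Take independent standard Gaussian variables $Z_j$, independent of $\xi$, and let $\omega_j$ be their signs. Put
$$X=\sum_j\omega_jX_j,\qquad \Phi=\mathrm{id}-rX,\qquad U=u\circ\Phi^{-1}.$$
Since $\|\nabla X\|_\infty\le C$, the map $\Phi$ is a diffeomorphism close to the identity. It maps each $Q_j^2$ onto itself.

The operator $Tg=(\det\nabla\Phi)^{1/2}\,g\circ\Phi$ is unitary. Define $\xi'$ by $\langle\xi',g\rangle=\langle\xi,Tg\rangle$. Given the $Z_j$, this is a white noise, so it is independent of them. Therefore
$$\tilde\xi=\xi'+\sum_j\big(Z_j-\langle\xi',\psi_j\rangle\big)\psi_j$$
is again a white noise.

The solution $u$ minimizes $\frac12\|v-F\|^2+\lambda|v|_{TV}-\delta\langle\xi,Kv\rangle$ over $v$. The minimum has the same law when $\xi$ is replaced by $\tilde\xi$. Testing the latter problem with $U$ gives
$$\delta\,\mathbb E\langle\tilde\xi,KU\rangle-\delta\,\mathbb E\langle\xi,Ku\rangle\le\tfrac12\mathbb E\|U-F\|^2+\lambda\big(\mathbb E|U|_{TV}-V\big). \tag{3.6}$$

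*Step 4. The costs.* By (3.3) and the Cauchy–Schwarz inequality, $\int_{Q_j^2}|\partial_1\bar u|\le CL\theta m$. The Sobolev–Poincaré inequality on the rescaled rectangle shows that the $L_2(Q_j^2)$ distance from $\bar u$ to the constants is at most
$$C\Big(\theta^{-1/2}\int_{Q_j^2}|\partial_1\bar u|+\theta^{1/2}\int_{Q_j^2}|\partial_2\bar u|\Big)\le CL\theta^{1/2}m .$$
Splitting $U-F=(u-\bar u)\circ\Phi^{-1}+(\bar u\circ\Phi^{-1}-\bar u)+(\bar u-F)$, we obtain
$$\mathbb E\|U-F\|^2\le CR+CNL^2\theta m^2. \tag{3.7}$$

The function $u$ is Lipschitz. If $\tau$ is the tangent of its level curves, then $|U|_{TV}=\int|\nabla\Phi\,\tau||\nabla u|$. For any vector $a$ we have $\frac12(|\tau+a|+|\tau-a|)\le1+|a|^2/2$. On $Q_j^2$,
$$|\nabla X_j\,\tau|^2\le C(\theta^2+\tau_2^2)\le C(\theta^2+1-\tau_1).$$
Averaging over the signs therefore gives
$$\mathbb E|U|_{TV}-V\le Cr^2\Big(\theta^2V+\sum_j\int_{Q_j^2}\big(\mathbb E|\nabla u|-\partial_2\bar u\big)\Big).$$
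The sum is at most $V-W+CNL\theta^2m\le\bar D+C\theta^2V$. Hence
$$\lambda\big(\mathbb E|U|_{TV}-V\big)\le Cr^2L^6tV. \tag{3.8}$$

Next fix the signs, and let $\Phi_s=\mathrm{id}-sX$ for $|s|\le r$. We have $\langle\xi',KU\rangle=\langle\xi,K_ru\rangle$, where $K_s$ acts on periodic functions by integration over $\mathbb R^2$ against the kernel
$$(\det\nabla\Phi_s(x))^{1/2}\;h^{-2}\varphi\Big(\frac{\Phi_s(x)-\Phi_s(y)}h\Big)\,\det\nabla\Phi_s(y).$$
The field $X$ is Lipschitz and $\varphi$ is a Schwartz function. So the second derivative of this kernel in $s$ is at most $Ch^{-2}(1+|x-y|/h)^{-3}$. Each $K_s$ has rank at most $h^{-2}$, and $K_0=K$. Thus $r^{-2}(K_r+K_{-r}-2K)$ is admissible. Reversing all signs exchanges $K_r$ and $K_{-r}$, so (3.4) gives
$$\delta\,\big|\mathbb E\langle\xi',KU\rangle-\mathbb E\langle\xi,Ku\rangle\big|\le Cr^2L^4tV. \tag{3.9}$$

Given the $Z_j$, the variables $\langle\xi',\psi_j\rangle$ are centered and $U$ has mean $\bar u\circ\Phi^{-1}$. The Cauchy–Schwarz and Bessel inequalities give
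$$\Big|\mathbb E\sum_j\langle\xi',\psi_j\rangle\langle\psi_j,KU\rangle\Big|\le C\sqrt{NR}. \tag{3.10}$$

*Step 5. The gain.* Put $G_{j,s}=\bar u\circ(\mathrm{id}-sX_j)^{-1}$. The rectangles are disjoint and the $Z_j$ are independent, so
$$\mathbb E\big[Z_j\langle\psi_j,KU\rangle\big]=\tfrac12\,\mathbb E|Z_j|\ \langle K\psi_j,\,G_{j,r}-G_{j,-r}\rangle .$$
Differentiating in $s$ and changing variables gives
$$\frac d{ds}\langle K\psi_j,G_{j,s}\rangle=\frac{w}{\|\chi_j\|}\int(K\chi_j)(x-sX_j(x))\,\chi_j(x)\,\partial_2\bar u(x)\,dx .$$
Here $w/\|\chi_j\|\ge c\theta^{1/2}$, and $(K\chi_j)(x-sX_j(x))=\chi_j(x)+O(r+h/w)$. By (3.3), the integral is at least
$$m-CL\theta^2m-C(r+h/w)Lm\ge m/2 .$$
Summing over $j$, we obtain
$$\delta\,\mathbb E\sum_jZ_j\langle\psi_j,KU\rangle\ge\mathcal G:=c_4\,r\delta\theta^{1/2}mN=c_4c_2c_3L^{-14}\delta^2N, \tag{3.11}$$
where $c_4$ does not depend on $c_2$ or $c_3$.

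*Step 6. Conclusion.* Inserting (3.7)–(3.11) into (3.6) gives
$$\mathcal G\le CR+C\delta\sqrt{NR}+Cc_3^2L^{-14}\delta^2N+Cr^2L^6tV .$$
Since $Nm\ge cV/L$ and $\delta\theta^{1/2}\ge L^{3/2}t$, we have $\mathcal G\ge c\,r\,tV$. So the last term is at most $\mathcal G/4$ if $c_2$ is small. The third term is at most $\mathcal G/4$ if $c_3$ is then chosen small. What remains is
$$cL^{-14}\delta^2N\le R+\delta\sqrt{NR},$$
whence $R\ge cL^{-28}\delta^2N$. Finally, $\delta^2N\ge c\,\delta^2V/(Lm)\ge cL^8tV$. This proves (3.5).

By (3.4) and (3.5), $\lambda\bar D\le CL^{24}R$. With $p_0=(F-u_0)/\lambda$ we have $\bar u-u_0=\lambda(p_0-\bar p)$. Therefore
$$\|\bar u-u_0\|^2+\lambda D_{\bar p}(u_0)\le\lambda D_{\bar p}(\bar u)\le\lambda\bar D .$$
This gives $\|u_0-F\|^2\le CL^{24}R$. It also gives
$$|u_0|_{TV}=D_{\bar p}(u_0)+\langle\bar p,u_0\rangle\le\bar D+V+\|\bar p\|\,\|\bar u-u_0\| .$$
Multiplying by $t\le\lambda$ yields $t|u_0|_{TV}\le CL^{24}R$. ∎

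### 3.3. Convergence rates.

Let $b_f(\lambda)=\|\mathcal D_\lambda f-f\|^2$ be the squared bias of the model without noise or sampling. We write $\approx$ for equality up to powers of $\log(1/\delta)$ and constants independent of $\delta$ and $\lambda$.

**Corollary 3.4.** *Let $f$ be non-constant, and let $\delta\to0$ in one of the following regimes:*

(a) *$f$ is Lipschitz and $\sigma>0$ is fixed;*

(b) *$f\in BV\cap L_\infty$, and $\delta^\kappa\le h\le\delta^{3/2}$ for a fixed $\kappa$.*

*There is $\lambda_f>0$ such that, uniformly for $CL^6\delta\le\lambda\le\lambda_f$,*
$$\mathbb E\|f_n^*-f\|^2\approx b_f(\lambda)+\delta^{4/3}\lambda^{-1/3}.$$
*In particular, if $b_f(\lambda)$ is of exact order $\lambda^\beta$ as $\lambda\to0$, then $1\le\beta\le2$, and the smallest error over this range of $\lambda$ is $\approx\delta^{4\beta/(3\beta+1)}$.*

*Proof.* The standard estimates for quasi-interpolation give $|F|_{TV}\le C|f|_{TV}$ and, in both regimes,
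$$\|F-f\|^2+h^2\|\nabla F\|_\infty\le C_f\,\delta^{3/2}.$$
For $\lambda\le1$ we have $t\ge\delta^{4/3}$ and $L\le C_{f,\sigma,\kappa}\log(1/\delta)$. So (1.2) holds for small $\delta$, and $\|F-f\|^2$ is negligible.

Testing the model with $F$ gives $\|u_0-F\|^2\le2\lambda|F|_{TV}$ and $|u_0|_{TV}\le|F|_{TV}$. For small $\lambda$, the function $u_0$ therefore stays away from the constants, and $c_f\le|u_0|_{TV}\le C_f$. By nonexpansiveness,
$$\big|\,\|u_0-F\|-b_f(\lambda)^{1/2}\big|\le\|F-f\| .$$
Theorems 2.6 and 3.3 now give the first assertion.

For small $\lambda$, (2.1) and testing with $f$ give $c\lambda^2\le b_f(\lambda)\le2\lambda|f|_{TV}$. Balancing $\lambda^\beta$ against $\delta^{4/3}\lambda^{-1/3}$ gives the second assertion. ∎

Thus, in these regimes and for this range of parameters, the model improves on the worst case rate $\delta$ by a power whenever the bias has exponent $\beta>1$. Since $b_f(\lambda)\ge c\lambda^2$, no non-constant image is recovered faster than $\delta^{8/7}$, up to logarithms, however smooth or simple it is.

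**Remark 3.5.** The powers of $L$ have not been optimized. Condition (1.2) says that the change of $F$ across one pixel is below $\sigma(\delta/\lambda)^{1/3}$ by a logarithmic factor. It is used only to make the rectangles of Proposition 3.2 wider than a pixel. It fails for a sharp edge when the noise per pixel is fixed, and there we claim only the upper bounds. Both halves of the proof use the planar geometry and the strict convexity of the Euclidean norm. They give no statement about the anisotropic penalty, higher order framelets, higher dimensions or scattered data.
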